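\documentclass[review]{elsarticle}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{A Cauchy limit law at almost every parameter for the Collatz method on random products of dual number matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Zhang proved that the Collatz method converges for a primitive dual number matrix. We study the same iteration when the matrix is redrawn at every step. The matrices are $A_k(t+\varepsilon)$, where the $A_k$ are independent, identically distributed real matrix polynomials with bounded degrees and coefficients. Call $t$ regular if the standard parts are uniformly invertible, have no nontrivial common invariant subspace, and have a simple top Lyapunov exponent. For almost every regular $t$, we prove that the dual part of the computed growth rate converges in distribution to a Cauchy law, possibly degenerate. Its center and scale are the approximate one-sided derivatives of the Lyapunov exponent in the real and imaginary directions. No density is assumed, so finitely supported distributions are included. For almost every regular $t$, the scale is zero if the standard parts are positive. It is positive if the distribution has a density component bounded below near a dual number matrix whose standard part has a nonreal dominant eigenvalue, and then the computed dual parts are almost surely dense in the real line. Exceptional parameters do occur.
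\end{abstract}

\begin{keyword}
Dual numbers \sep Collatz method \sep products of random matrices \sep Lyapunov exponent \sep Cauchy distribution

\MSC[2020] 15B33 \sep 37H15 \sep 60B20 \sep 60F05
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A dual number matrix $A_s+A_d\varepsilon$, with $\varepsilon^2=0$, records a real matrix together with a first-order perturbation. Such matrices are used in kinematics and in models of perturbed Markov chains. An algorithm run over the dual numbers returns its usual output together with the derivative of that output.

Qi and Cui \cite{QC} developed the Perron--Frobenius theory of dual number matrices and proposed the Collatz method for the Perron eigenpair. They proved that the standard parts converge and asked when the dual parts do. Chen and Zhang \cite{CZ} answered this for primitive matrices. They showed that $(\lambda^{-1}A)^k$ converges, where $\lambda$ is the dual Perron eigenvalue, and deduced $R$-linear convergence of the method.

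Both papers treat powers of one matrix. In a changing environment, powers become products, and the logarithm of the Perron eigenvalue becomes the top Lyapunov exponent $\gamma$ of Furstenberg and Kesten \cite{FKe}. The normalizing factors of the Collatz iteration still compute $\gamma$ in their standard parts, so the question of Qi and Cui arises again: do the dual parts compute the derivative of $\gamma$? For positive matrices, the differentiability of $\gamma$ was established by Ruelle \cite{Ru} and Hennion \cite{He}. For invertible matrices, Wang \cite{Wa} studied limit theorems related to its directional derivative. Without positivity, the general regularity result is only H\"older continuity \cite{LP}.

In this paper, we answer the question at almost every parameter. We consider products of the dual number matrices $A_k(t+\varepsilon)$, where the $A_k$ are independent, identically distributed real matrix polynomials with bounded degrees and coefficients. We assume that the standard parts are uniformly invertible, have no nontrivial common invariant subspace, and have a simple top exponent. For almost every such $t$, the exponent has an expansion
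\[
\gamma(t+\zeta)=\gamma(t)+\alpha(t)\re\zeta+\beta(t)|\im\zeta|+o(|\zeta|)
\]
in the mean along each complex ray, and the computed dual part converges in distribution to the Cauchy law with center $\alpha(t)$ and scale $\beta(t)$ (Theorem \ref{thm:main}). At these parameters, the dual part therefore converges in probability to the derivative exactly when $\beta(t)=0$. We give a Perron--Frobenius condition for $\beta(t)=0$ and a condition on nonreal eigenvalues for $\beta(t)>0$ (Theorem \ref{thm:scale}). In the second case, the error of the computed derivative does not decay as the iteration continues.

The closest earlier result is that of Aizenman and Warzel \cite{AW}, who showed that Cauchy laws arise for resolvents of self-adjoint operators whose local spectral statistics are shift invariant. For the transfer matrices of the Anderson model, our dual part is essentially a normalized trace of a resolvent. There the local statistics are Poisson when the potential has a bounded density \cite{Mi}; see \cite{Bo} for certain singular potentials. Our setting has neither self-adjointness nor a density, so the zeros which replace the eigenvalues may be nonreal or multiple. The main new step, Theorem \ref{thm:zeros}, controls their multiplicities by showing that clusters of zeros split only a summable amount over all scales. We borrow two ideas. The link between zeros and $\Delta\gamma$ comes from the Thouless formula \cite{CS,DD}, and Lemma \ref{lem:cross} is a form of the avalanche principle \cite{GS}.

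Section \ref{sec:pre} collects definitions and known results. Section \ref{sec:zeros} studies the zeros attached to a $k$-order product. Section \ref{sec:collatz} proves the limit law and examines its scale. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

In this section, we fix notation and state the published results that we use.

\subsection{Dual Numbers and Notation}

A dual number is $a=a_s+a_d\varepsilon$ with $a_s,a_d\in\R$ and $\varepsilon^2=0$. For $a_s>0$ and $\bx_s\ne\mathbf 0$, put
\[
\log a=\log a_s+\frac{a_d}{a_s}\varepsilon,\qquad
\|\bx_s+\bx_d\varepsilon\|=\|\bx_s\|+\frac{\bx_s^T\bx_d}{\|\bx_s\|}\varepsilon .
\]
For real or complex vectors and matrices, $\|\cdot\|$ is the Euclidean norm or its operator norm. The norm $\|\wedge^2M\|$ is the product of the two largest singular values of $M$.

We write $B(z,r)$ for an open disc in $\CC$, and $\langle f,\nu\rangle$ for $\int f\,d\nu$. The letters $c,C$ denote positive constants that may change from line to line. For $\alpha\in\R$ and $\beta\ge0$, the law $\mathrm{Cauchy}(\alpha,\beta)$ has characteristic function $e^{\ii\alpha\xi-\beta|\xi|}$. It is the point mass at $\alpha$ when $\beta=0$.

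\subsection{Random Dual Number Matrices}

Let $n\ge2$. Throughout, $A_1(z),A_2(z),\ldots$ are independent, identically distributed $n\times n$ matrix polynomials with real coefficients and bounded degree. Their distribution has compact support $\mathcal K$. For real $t$,
\[
A_k(t+\varepsilon)=A_k(t)+A_k'(t)\varepsilon
\]
is a random dual number matrix. The basic case is $A(z)=A_s+zA_d$.

Put $M_{a,b}(z)=A_b(z)\cdots A_{a+1}(z)$ and $M_k=M_{0,k}$. The first two Lyapunov exponents $\gamma(z)\ge\gamma_2(z)$ are defined for complex $z$ by
\[
\gamma(z)=\lim_{k\to\infty}\frac1k\E\log\|M_k(z)\|,\qquad
\gamma(z)+\gamma_2(z)=\lim_{k\to\infty}\frac1k\E\log\|\wedge^2M_k(z)\|.
\]

\begin{definition}[Regular Parameter]
A real number $t$ is \textbf{regular} if the matrices $A(t)$, $A\in\mathcal K$, are invertible, they have no common invariant subspace other than $\{\mathbf 0\}$ and $\R^n$, and $\gamma(t)>\gamma_2(t)$.
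\end{definition}

For invertible matrices, the last two conditions hold if no finite union of proper nonzero subspaces is invariant and some product has a simple eigenvalue of strictly largest modulus \cite{GR,BL}.

\begin{theorem}[\cite{FKi}; see also \cite{BL}]\label{thm:FK}
If $t$ is regular, then $\frac1k\log\|M_k(t)\bv\|\to\gamma(t)$ almost surely for each unit vector $\bv\in\R^n$, and $\frac1k\E\log\|M_k(t)\bv\|\to\gamma(t)$ uniformly in such $\bv$.
\end{theorem}

\subsection{Planar Measures near the Real Line}

\begin{theorem}\label{thm:line}
Let $\nu$ be a finite positive measure on $\CC$, and let $\varrho$ be the density of the absolutely continuous part of $\nu|_\R$. The following hold for almost every $t\in\R$.
\begin{itemize}
\item[{\rm(i)}] As $r\to0$, the measures $S\mapsto r^{-1}\nu(t+rS)$ converge vaguely to $\varrho(t)$ times Lebesgue measure on $\R$. In particular, $\sup_r\nu(B(t,r))/r<\infty$.
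\item[{\rm(ii)}] The integrals $\int_{|z-t|>r}(t-z)^{-1}d\nu(z)$ have a finite limit as $r\to0$.
\end{itemize}
\end{theorem}

Part (i) is Lebesgue's differentiation theorem for $\nu|_\R$. The rest of $\nu$ contributes $o(r)$ by the Vitali covering lemma, because its mass in $\{|\im z|<\eta\}$ tends to zero with $\eta$. Part (ii) is a case of the theorem of Mattila and Melnikov \cite{MM}.

\section{Zeros of the $k$-Order Product}\label{sec:zeros}

Fix a regular parameter $t_0$ and a unit vector $\bx^0\in\R^n$. Let $\bu_1,\bu_2,\ldots$ be uniform on the real unit sphere, independent of each other and of the matrices. For $a<b$, define the real polynomial
\[
p_{a,b}(z)=\bu_b^TM_{a,b}(z)\bx^0 .
\]
It is almost surely nonzero. Let $N_{a,b}$ count its zeros with multiplicity, and put $N_m=N_{0,m}$. Then $N_{a,b}(\CC)\le C(b-a)$, and polynomials belonging to disjoint intervals $(a,b]$ are independent.

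We will see that the dual part computed by the Collatz method is essentially $k^{-1}p_{0,k}'/p_{0,k}$. The aim of this section is to describe the zeros at small scales. We start with two standard estimates, which we need for complex parameters.

\begin{lemma}\label{lem:basic}
There is a disc $U$ centered at $t_0$ on which $\|A(z)^{\pm1}\|\le C$ for all $A\in\mathcal K$, and such that for all $z\in U$, unit $\bv\in\CC^n$, $m\ge1$ and $\eta>0$,
\begin{align}
\PP\big(\|\wedge^2M_m(z)\|>e^{-cm}\|M_m(z)\bv\|^2\big)&\le Ce^{-cm},\label{eq:gap}\\
\PP\big(|\bu_m^TM_m(z)\bv|<\eta\|M_m(z)\|\big)&\le C\eta^c.\label{eq:small}
\end{align}
\end{lemma}

\begin{proof}
Let $\phi(M,\bv)=\log(\|\wedge^2M\|/\|M\bv\|^2)$. For real $M$ we have $\|M\bv\|^2=\|M\re\bv\|^2+\|M\im\bv\|^2$. So Theorem \ref{thm:FK} and $\gamma(t_0)>\gamma_2(t_0)$ give $m_0$ with $\E\phi(M_{m_0}(t_0),\bv)\le-2$ for all unit $\bv\in\CC^n$. By uniform continuity, $\E\phi(M_{m_0}(z),\bv)\le-1$ on a disc $U$ where the matrices and their inverses are bounded. Moreover,
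\[
\phi(M'M,\bv)\le\phi(M',M\bv/\|M\bv\|)+\phi(M,\bv).
\]
Azuma's inequality for blocks of length $m_0$ now gives (\ref{eq:gap}).

Let $\bv,\bv'$ be unit vectors. By (\ref{eq:gap}), outside an event of probability $Ce^{-cl}$, the projective distance
\[
\frac{\|M_j\bv\wedge M_j\bv'\|}{\|M_j\bv\|\,\|M_j\bv'\|}
\]
is at most $e^{-cj}$ for all $j\ge l$. The function $\log(\|A(z)\bv\|/\|\bv\|)$ is uniformly Lipschitz for this distance. Hence, outside the same event, $|\log(\|M_m\bv\|/\|M_m\bv'\|)|\le C(l+1)$ for all $m$. Letting $\bv'$ run through an orthonormal basis gives $\PP(\|M_m\bv\|<\eta\|M_m\|)\le C\eta^c$. Finally, $\PP(|\bu_m^T\by|<\eta)\le C\eta$ for each unit $\by\in\CC^n$. This proves (\ref{eq:small}).
\end{proof}

\begin{lemma}\label{lem:cross}
Let $0\le a\le a'<b'\le b$ and $\ell=b'-a'$. For all $z\in U$, the ratio
\[
\Phi=\frac{p_{a,b}\,p_{a',b'}}{p_{a,b'}\,p_{a',b}}
\]
satisfies $\E\big|\log|\Phi(z)|\big|\le Ce^{-c\ell}$. Consequently, for $f\in C_c^2(U)$,
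\begin{equation}\label{eq:weak}
\E\big|\langle f,N_{a,b}+N_{a',b'}-N_{a,b'}-N_{a',b}\rangle\big|\le Ce^{-c\ell}\|\Delta f\|_{L^1}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $b>b'$, since otherwise $\Phi=1$. Let $M$, $W$ and $\bv$ be $M_{a',b'}$, $M_{b',b}$ and $M_{a,a'}\bx^0$, each divided by its norm. Then $\Phi=q_{11}q_{22}/(q_{12}q_{21})$, where
\[
\begin{bmatrix}q_{11}&q_{12}\\q_{21}&q_{22}\end{bmatrix}
=\begin{bmatrix}\bu_b^TW\\ \bu_{b'}^T\end{bmatrix}M\begin{bmatrix}\bv&\bx^0\end{bmatrix}.
\]
Each entry satisfies $|q|\le1$. One or two conditional applications of (\ref{eq:small}) give $\PP(|q|<\eta)\le C\eta^c$. Thus $\E(\log|\Phi|)^2\le C$.

By the Cauchy--Binet formula, $|\Phi-1|\le\|\wedge^2M\|/|q_{12}q_{21}|$. With (\ref{eq:gap}), this shows that $|\Phi-1|\le e^{-c\ell}$ outside an event of probability $Ce^{-c\ell}$. The Cauchy--Schwarz inequality gives the first claim. The signed measure in (\ref{eq:weak}) is $\frac1{2\pi}\Delta\log|\Phi|$, which gives the second.
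\end{proof}

For $0<s<1$, let $sU$ be the disc concentric with $U$ whose radius is $s$ times that of $U$. Put $G_m(z)=\E\log|p_{0,m}(z)|$.

\begin{lemma}\label{lem:mean}
The function $\gamma$ is subharmonic on $U$. The measure $\mu=\frac1{2\pi}\Delta\gamma$ is finite, and $m^{-1}\E N_m\to\mu$ vaguely on $U$. For $m\ge\ell\ge1$,
\begin{equation}\label{eq:mean}
|G_m-G_\ell-(m-\ell)\gamma|\le Ce^{-c\ell}\quad\text{on }U.
\end{equation}
Moreover, there is $\kappa\in(0,\frac1{10}]$ such that
\begin{equation}\label{eq:wegner}
\E N_m(B(z,r))\le Cm\,r^{10\kappa}\qquad(z\in\tfrac12U,\ r>0,\ m\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:cross} with $(a,a',b',b)=(0,m-\ell,m,m+1)$ gives
\begin{equation}\label{eq:incr}
|(G_{m+1}-G_m)-(G_{\ell+1}-G_\ell)|\le Ce^{-c\ell}.
\end{equation}
By (\ref{eq:small}), $G_m=\E\log\|M_m\|+O(1)$, so the increments converge to $\gamma$. Hence $|G_{\ell+1}-G_\ell-\gamma|\le Ce^{-c\ell}$, and summation gives (\ref{eq:mean}). Thus the subharmonic functions $G_m/m$ converge uniformly to $\gamma$. Since $\frac1{2\pi}\Delta G_m=\E N_m$, the claims on $\gamma$ and $\mu$ follow.

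It suffices to prove (\ref{eq:wegner}) for small $r$. Let $\ell=\lfloor\delta\log(1/r)\rfloor$ with a small constant $\delta>0$. If $p_{0,m}$ vanishes somewhere in $B(z,2r)$, then Cauchy's estimate gives $|p_{0,m}(z)|\le C^mr\|M_m(z)\|$. By (\ref{eq:small}), $\E N_m(B(z,2r))\le Cr^c$ for $m\le\ell+1$.

For $m>\ell+1$, choose a smooth $f$ with $1_{B(z,r)}\le f\le1_{B(z,2r)}$ and $\|\Delta f\|_{L^1}\le C$. Summing (\ref{eq:incr}) yields
\[
\E\langle f,N_m\rangle\le\E\langle f,N_\ell\rangle+m\E\langle f,N_{\ell+1}\rangle+Cme^{-c\ell}\le Cmr^c.\qedhere
\]
\end{proof}

For an origin $o\in\CC$, consider the half-open squares of side $2^{-h}$ with vertices in $o+2^{-h}(\mathbb Z+\ii\mathbb Z)$. We call $h$ their \textbf{level} and write $|Q|=2^{-h}$. Fix a large $h_0$ and a union $\Omega$ of squares of level $h_0$ with $\frac14U\subset\Omega\subset\frac13U$. For $h\ge h_0$, let $\mathcal Q_h$ be the set of squares of level $h$ in $\Omega$. We call $L$ \textbf{admissible} at level $h$ if $L$ is a power of two and
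\[
2^{\kappa h}\le L\le2^{5\kappa h}.
\]

The main result of this section decomposes $\mu$ according to the multiplicity of the zeros.

\begin{theorem}\label{thm:zeros}
For almost every origin $o$, there are positive measures $\mu_1,\mu_2,\ldots$ on $\Omega$ with $\sum_mm\mu_m=\mu|_\Omega$, and numbers $\theta(Q)\ge0$, with the following properties.
\begin{itemize}
\item[{\rm(i)}] The sum of $\theta$ over disjoint subsquares of $Q$ is at most $\theta(Q)$.
\item[{\rm(ii)}] For every square $Q$ and every $L$ admissible at its level,
\[
\sum_{m\ge1}m\left|\frac1L\PP(N_L(Q)=m)-\mu_m(Q)\right|\le\theta(Q).
\]
\item[{\rm(iii)}] For almost every $t\in\Omega\cap\R$, as $Q\ni t$ shrinks, we have $\theta(Q)=o(|Q|)$ and $\E N_L(Q)^2=O(L|Q|)$ uniformly in admissible $L$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $S_h$ be the $e^{-h^{3/2}}$-neighborhood of the grid lines of level $h$. The average of $\sum_{m\le2^h}\E N_m(S_h)$ over $o$ in a unit square is at most $C8^he^{-h^{3/2}}$. By the Borel--Cantelli lemma, almost every $o$ satisfies
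\begin{equation}\label{eq:strip}
\sum_{m\le2^h}\E N_m(S_h)\le Ce^{-h^{3/2}/2}\quad\text{for all }h,
\end{equation}
with $C$ depending on $o$. For almost every $o$, the grid lines are also $\mu$-null. Fix such an origin, and define
\[
\nu_L(Q)=\Big(\frac1L\PP(N_L(Q)=m)\Big)_{m\ge1},\qquad s_L(Q)=\frac1L\E N_L(Q)^2 .
\]
Put $\Theta_L=(\nu_L,s_L)$, and use the norms $\|\nu\|=\sum_mm|\nu_m|$ and $\|(\nu,s)\|=\|\nu\|+|s|$.

\emph{Step 1: doubling the length.} We claim that, for $L$ admissible at level $h$,
\begin{equation}\label{eq:double}
\sum_{Q\in\mathcal Q_h}\|\Theta_{2L}(Q)-\Theta_L(Q)\|\le C2^{-ch}\Big(1+\sum_{Q\in\mathcal Q_h}s_L(Q)\Big).
\end{equation}
Let $\ell=h^2$. As $h_0$ is large, $\ell\le L$ and $2L\le2^h$. Put
\[
J=N_{L-\ell,L+\ell}-N_{L-\ell,L}-N_{L,L+\ell},\qquad T=N_{0,2L}-N_{0,L}-N_{L,2L}-J .
\]
Then $T$ is the sum of the signed measures in (\ref{eq:weak}) for the quadruples $(0,L-\ell,L,2L)$ and $(L-\ell,L,L+\ell,2L)$.

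Choose a smooth $f_Q$ supported in $Q$, equal to $1$ on $Q\setminus S_h$, with $\|\Delta f_Q\|_{L^1}\le Ce^{2h^{3/2}}$. If none of the six polynomials in $T$ has a zero in $S_h$, then the integer $T(Q)$ equals $\langle f_Q,T\rangle$. Hence (\ref{eq:weak}) and (\ref{eq:strip}) give
\[
\PP\big(T(Q)\ne0\text{ for some }Q\in\mathcal Q_h\big)\le Ce^{-h^{3/2}/2}+C4^he^{2h^{3/2}-ch^2}\le C16^{-h}.
\]
There are at most $CL$ zeros, so this event contributes at most $CL16^{-h}$ to (\ref{eq:double}).

Outside it, $N_{2L}(Q)=Z+Z'+J(Q)$, where $Z=N_{0,L}(Q)$ and $Z'=N_{L,2L}(Q)$ are independent. Suppose that either $\varphi(m)=m^2$, or $|\varphi(m)|\le m$ for all $m\ge0$. Since the counts are integers,
\[
|\varphi(Z+Z'+J(Q))-\varphi(Z)-\varphi(Z')|\le4ZZ'+2(Z+Z')|J(Q)|+J(Q)^2 .
\]
By (\ref{eq:wegner}), $\sum_Q\E ZZ'\le CL^22^{-10\kappa h}$. Also $\sum_QJ(Q)^2\le C\ell^2$. By the Cauchy--Schwarz inequality, the remaining contribution to (\ref{eq:double}) is at most
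\[
CL2^{-10\kappa h}+\frac{C\ell}{\sqrt L}\Big(\sum_Qs_L(Q)\Big)^{1/2}+\frac{C\ell^2}{L}.
\]
Admissibility of $L$ now gives (\ref{eq:double}).

\emph{Step 2: splitting a square.} Let $Q'$ run through the four children of $Q$. If at least two children contain zeros, then
\[
N_L(Q)^2-\sum_{Q'}N_L(Q')^2\ge N_L(Q).
\]
All other outcomes contribute equally to $\nu_L(Q)$ and $\sum_{Q'}\nu_L(Q')$. Therefore, for every $L$,
\begin{equation}\label{eq:split}
\Big\|\Theta_L(Q)-\sum_{Q'}\Theta_L(Q')\Big\|\le3\Big(s_L(Q)-\sum_{Q'}s_L(Q')\Big).
\end{equation}

\emph{Step 3: summing over all scales.} Let $L_h=2^{\lceil\kappa h\rceil}$ be the least admissible length at level $h$. Note that $L_{h+1}\in\{L_h,2L_h\}$. For $Q\in\mathcal Q_h$, put
\[
\sigma(Q)=s_{L_{h+1}}(Q)-\sum_{Q'}s_{L_{h+1}}(Q')\ge0,\qquad \Pi_h=\sum_{Q\in\mathcal Q_h}s_{L_h}(Q).
\]
By (\ref{eq:double}),
\[
\Pi_{h+1}+\sum_{Q\in\mathcal Q_h}\sigma(Q)\le\Pi_h+C2^{-ch}(1+\Pi_h).
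\]
Hence $\Pi_h$ is bounded, and $\sigma$ is summable over all squares of all levels.

There are at most $h$ admissible lengths at level $h$. Repeated use of (\ref{eq:double}) shows that $\sum_{Q\in\mathcal Q_h}s_L(Q)\le C$ for all of them. It follows that
\[
e(Q)=3\sigma(Q)+\sum_{L\text{ admissible}}\|\Theta_{2L}(Q)-\Theta_L(Q)\|
\]
is summable over all squares. By (\ref{eq:split}), every admissible $L$ satisfies
\[
\Big\|\Theta_L(Q)-\sum_{Q'}\Theta_{L_{h+1}}(Q')\Big\|\le e(Q).
\]
Let $\theta(Q)$ be the sum of $e$ over $Q$ and all its descendants. Then (i) holds. The limit
\[
(\bar\nu(Q),\bar s(Q))=\lim_{l\to\infty}\sum_{Q''\in\mathcal Q_l,\ Q''\subset Q}\Theta_{L_l}(Q'')
\]
exists, is additive over children, and lies within $\theta(Q)$ of $\Theta_L(Q)$ for every admissible $L$.

By Lemma \ref{lem:mean} and $\mu(\partial Q)=0$,
\[
\sum_mm\bar\nu_m(Q)=\lim_{l\to\infty}L_l^{-1}\E N_{L_l}(Q)=\mu(Q).
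\]
Each $\bar\nu_m$ is thus additive and dominated by $\mu$, so it extends to a measure $\mu_m$. This proves (ii) and $\sum_mm\mu_m=\mu|_\Omega$.

\emph{Step 4: restriction to the real line.} Let $\Lambda\ge0$ be a function on squares whose sums over disjoint families are at most $\tau$. By taking maximal squares, we see that the real points lying in some $Q$ with $\Lambda(Q)>\eta|Q|$ form a set of length at most $\tau/\eta$.

Applied to $\bar s$, this gives $\bar s(Q)=O(|Q|)$ at almost every $t$. Applied to $\theta$ on the levels beyond $l$, where $\tau\to0$ as $l\to\infty$, it gives $\theta(Q)=o(|Q|)$ at almost every $t$. Since $s_L\le\bar s+\theta$, (iii) follows.
\end{proof}

\section{Convergence Analysis for the Collatz Method}\label{sec:collatz}

We run the Collatz iteration of \cite{QC,CZ} with a new matrix at each step. Starting from a real unit vector $\bx^0$, compute
\begin{equation}\label{eq:collatz}
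\lambda_k=\|A_k(t+\varepsilon)\bx^{k-1}\|,\qquad
\bx^k=\frac{A_k(t+\varepsilon)\bx^{k-1}}{\lambda_k},\qquad
\Gamma_k=\frac1k\sum_{i=1}^k\log\lambda_i .
\end{equation}
The minimal and maximal Collatz ratios refer to a single matrix, so we measure the growth rate by $\Gamma_k$. For a fixed primitive dual number matrix and a positive $\bx^0$, the analysis in \cite{CZ} shows that $\Gamma_k$ tends to the logarithm of the dual Perron eigenvalue. In general,
\[
\Gamma_k=\frac1k\log\|M_k(t)\bx^0\|+D_k(t)\varepsilon,\qquad
D_k(t)=\frac1k\frac{d}{dt}\log\|M_k(t)\bx^0\| .
\]
At a regular parameter, the standard part tends almost surely to $\gamma(t)$. To find the limit of $D_k(t)$, we need two lemmas. We keep the notation of Section \ref{sec:zeros} and put $I=\R\cap\frac14U$.

Fix a smooth radial probability density $\omega$ on $\CC$, supported in $\frac12\le|z|\le1$. Let $\chi(s)$ be its mass outside $B(0,s)$, and put $\omega_r(z)=r^{-2}\omega(z/r)$. By Newton's theorem,
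\begin{equation}\label{eq:newton}
\partial_t\big(\omega_r*\log|\cdot-z|\big)(t)=\big(1-\chi(|t-z|/r)\big)\re\frac1{t-z}=:F_r(z).
\end{equation}
Let $\varrho$ be the density of the absolutely continuous part of $\mu|_\R$, and define
\[
\alpha_r(t)=\partial_t(\omega_r*\gamma)(t),\qquad \beta(t)=\pi\varrho(t).
\]

\begin{lemma}\label{lem:expand}
For almost every $t\in I$, the limit $\alpha(t)=\lim_{r\to0}\alpha_r(t)$ exists, and for every $\zeta\in\CC$,
\begin{equation}\label{eq:expand}
\lim_{r\to0^+}\int_0^1\left|\frac{\gamma(t+rs\zeta)-\gamma(t)}r-s\big(\alpha(t)\re\zeta+\beta(t)|\im\zeta|\big)\right|ds=0 .
\end{equation}
\end{lemma}

\begin{proof}
On $\frac12U$, the function $\gamma$ is a harmonic function plus the logarithmic potential of $\nu=\mu|_{\frac12U}$. Take $t$ as in Theorem \ref{thm:line} for $\nu$. The integral $\langle F_r,\nu\rangle$ is an average of real parts of the truncated integrals in Theorem \ref{thm:line}(ii). So $\alpha(t)$ exists.

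Put $\nu^r(S)=r^{-1}\nu(t+rS)$. Since $\gamma(\bar z)=\gamma(z)$, the gradient of $\omega_r*\gamma$ at $t$ is horizontal. Hence, for bounded $\zeta$,
\[
\frac{\gamma(t+r\zeta)-\gamma(t)}r=\alpha_r(t)\re\zeta+\int H(\zeta,w)\,d\nu^r(w)+O(r),
\]
where $H(\zeta,w)=\log|1-\zeta/w|+(1-\chi(|w|))\re(\zeta/w)$.

Regard $s\mapsto H(s\zeta,w)$ as an element of $L^1[0,1]$. It depends continuously on $w\ne0$. Its norm is $O(|w|^{-2})$ at infinity and $O(\log(1/|w|))$ at zero. Also $\nu^r(B(0,s))\le Cs$ uniformly in $r$. By Theorem \ref{thm:line}(i), we may therefore pass to the limit in $L^1[0,1]$. It remains to note that
\[
\int_\R H(\zeta,w)\,dw=\int_0^\infty\log\Big|1-\frac{\zeta^2}{w^2}\Big|\,dw=\pi|\im\zeta| .\qedhere
\]
\end{proof}

Formula (\ref{eq:expand}) determines $\alpha(t)$ and $\beta(t)$ from $\gamma$ alone. In particular, $\alpha(t)=\gamma'(t)$ if the ordinary derivative along $\R$ exists. For $t\in I$, put
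\[
X_{a,b}=\frac{p_{a,b}'(t)}{p_{a,b}(t)}=\Big\langle\re\frac1{t-\cdot},N_{a,b}\Big\rangle .
\]

\begin{lemma}\label{lem:reduce}
Let $t\in I$ and $j=\lceil\log_2k\rceil$.
\begin{itemize}
\item[{\rm(i)}] The variables $X_{0,k}-kD_k(t)$ are tight.
\item[{\rm(ii)}] As $k\to\infty$, $X_{0,m}/k\to0$ in probability, uniformly in $m\le k^{2\kappa}$.
\item[{\rm(iii)}] If $0\le a\le a'<b'\le b\le k$ and $b'-a'\ge j^2$, then
\[
\PP\big(|X_{a,b}+X_{a',b'}-X_{a,b'}-X_{a',b}|>1/k\big)\le Ck^{-2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\by=M_k(t)\bx^0$ and $\by'=M_k'(t)\bx^0$. Then $\by'=kD_k(t)\by+\by^\perp$ with $\by^\perp$ orthogonal to $\by$, so $X_{0,k}-kD_k(t)=\bu_k^T\by^\perp/\bu_k^T\by$. Let $\bv_i$ be the unit vector along $M_i(t)\bx^0$. The product rule gives
\[
\frac{\|\by^\perp\|}{\|\by\|}=\frac{\|\by\wedge\by'\|}{\|\by\|^2}\le C\sum_{i=1}^k\frac{\|\wedge^2M_{i,k}\|}{\|M_{i,k}\bv_i\|^2}.
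\]
The $i$-th term is always at most $C^{k-i}$. By (\ref{eq:gap}), it is at most $e^{-c(k-i)}$ outside an event of probability $Ce^{-c(k-i)}$. So the sum is tight. Since $\bu_k^T\by/\|\by\|$ has a fixed law without atoms, (i) follows.

(ii) By (\ref{eq:wegner}), $p_{0,m}$ has a zero in $B(t,k^{-1/2})$ with probability at most $Ck^{-3\kappa}$. Otherwise $|X_{0,m}|\le Cmk^{1/2}=o(k)$.

(iii) Let $r=e^{-j^{3/2}}$. Outside an event of probability $Ckr^{10\kappa}$, the function $\log|\Phi|$ of Lemma \ref{lem:cross} is harmonic on $B(t,r)$. Its derivative at $t$ is then at most $Cr^{-3}\int_{B(t,r)}|\log|\Phi||$ in absolute value. This bound has expectation at most $Cr^{-1}e^{-cj^2}$. Markov's inequality gives (iii).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A_1,A_2,\ldots$ be independent, identically distributed real matrix polynomials with bounded degrees and coefficients, and let $\bx^0$ be a real unit vector. For almost every regular $t$, there are $\alpha(t)\in\R$ and $\beta(t)\ge0$ satisfying (\ref{eq:expand}), and the dual part of the growth rate in (\ref{eq:collatz}) satisfies
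\[
D_k(t)\longrightarrow\mathrm{Cauchy}\big(\alpha(t),\beta(t)\big)\quad\text{in distribution as }k\to\infty .
\]
\end{theorem}

\begin{proof}
Countably many intervals $I$ cover the regular parameters, so it suffices to treat one of them.

We use the usual one-third trick. Choose $o$ so that Theorem \ref{thm:zeros} holds for the three origins $o$, $o+(1+\ii)/3$ and $o+2(1+\ii)/3$. At level $h$, a point is at distance less than $2^{-h}/6$ from the vertical lines of at most one of these grids, and likewise for the horizontal lines. Hence every small disc $B(t,s)$ lies in a square of one of the grids with side in $[6s,12s)$.

Given $k$, put
\[
j=\lceil\log_2k\rceil,\qquad \ell=j^2,\qquad L=2^{\lceil3\kappa j/2\rceil}.
\]
For large $k$, we have $\ell\le L$ and $2L\le k^{2\kappa}$, and $L$ is admissible at every level between $j/3-4$ and $5j/4$. Define
\[
\eta_j(t)=\frac1L\E\big\langle\min\{2^j,|t-\cdot|^{-1}\},N_\ell+N_{2\ell}\big\rangle .
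\]
Then $\int_I\eta_j\le Cj^3/L$, which is summable in $j$. So $\eta_j(t)\to0$ almost everywhere.

Fix $t\in I$ such that $\eta_j(t)\to0$ and Lemma \ref{lem:expand} applies. For each of the three grids, we also require Theorem \ref{thm:zeros}(iii), Theorem \ref{thm:line}(i) for $\mu$ and every $\mu_m$, and $\sum_mm\varrho_m(t)=\varrho(t)$. Here $\varrho_m$ is the density attached to $\mu_m$. Almost every $t$ has these properties. Constants may now depend on $t$.

\emph{Step 1: independent blocks.} Let $K=\lfloor k/L\rfloor-1$. Apply Lemma \ref{lem:reduce}(iii) twice at each of the points $L,2L,\ldots,KL$, as in Step 1 of the proof of Theorem \ref{thm:zeros}. With probability tending to one,
\[
X_{0,k}=\sum_{i=1}^KX_{(i-1)L,iL}+X_{KL,k}+\sum_{i=1}^KY_i+O(1),
\]
where $Y_i=X_{iL-\ell,iL+\ell}-X_{iL-\ell,iL}-X_{iL,iL+\ell}$. Since $\min\{1,|\cdot|\}$ is subadditive,
\[
\E\min\Big\{1,\frac1k\Big|\sum_iY_i\Big|\Big\}\le2\eta_j(t)\to0 .
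\]
By Lemma \ref{lem:reduce}(i) and (ii), $D_k(t)-k^{-1}\sum_{i=1}^KX_{(i-1)L,iL}\to0$ in probability.

Fix $R\ge2$ and let $r=R/k$. We write the last normalized sum as $D^{\rm far}+D^{\rm near}$, where
\[
D^{\rm far}=\frac1k\sum_{i=1}^K\langle F_r,N_{(i-1)L,iL}\rangle .
\]

\emph{Step 2: the far zeros give the center.} By (\ref{eq:newton}), $\E\langle F_r,N_m\rangle=\partial_t(\omega_r*G_m)(t)$. So (\ref{eq:mean}) gives
\[
\E\langle F_r,N_L\rangle=(L-\ell)\alpha_r(t)+\E\langle F_r,N_\ell\rangle+O(r^{-1}e^{-c\ell}).
\]
Since $|F_r|\le\min\{k,|t-\cdot|^{-1}\}$, the middle term is at most $L\eta_j(t)$ in absolute value. Hence $\E D^{\rm far}\to\alpha(t)$.

Let $s$ run through those of the numbers $r,2r,4r,\ldots$ which are at most $k^{-1/3}$. Then
\[
|F_r|\le2k^{1/3}+\sum_s\frac2s1_{B(t,s)} .
\]
Each of these discs lies in a square of side less than $12s$ at whose level $L$ is admissible. Theorem \ref{thm:zeros}(iii) gives $\E N_L(B(t,s))^2\le CLs$. By independence and Minkowski's inequality,
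\begin{equation}\label{eq:var}
\operatorname{Var}D^{\rm far}\le\frac{C}{kL}\Big(Lk^{1/3}+\sqrt{L/r}\Big)^2\le\frac CR+o(1),
\end{equation}
with $C$ independent of $R$.

\emph{Step 3: the near zeros give the scale.} Fix $\xi\in\R$, and put
\[
g(z)=\frac\xi k\,\chi\Big(\frac{|t-z|}r\Big)\re\frac1{t-z},\qquad g(t)=0 .
\]
Then $\E e^{\ii\xi D^{\rm near}}=(\E e^{\ii\langle g,N_L\rangle})^K$. Choose a square $Q\supset B(t,r)$ with $|Q|<12r$ in one of the three grids. By splitting the values of $k$ into three subsequences, we may assume that the grid is fixed. We claim that
\begin{equation}\label{eq:near}
\frac kL\E\big(e^{\ii\langle g,N_L\rangle}-1\big)=k\sum_m\int(e^{\ii mg}-1)\,d\mu_m+o(1).
\end{equation}

Fix $W\ge1$. Let $Q'$ run through the $4^W$ descendants of $Q$ that lie $W$ levels below it, and let $Z$ be the number of them charged by $N_L$. Theorem \ref{thm:zeros} and the additivity of $\mu_m$ give
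\[
\E(Z-1)_+=\sum_{Q'}\PP(N_L(Q')\ge1)-\PP(N_L(Q)\ge1)\le2L\theta(Q)=o(L/k).
\]
Also,
\[
\Big|e^{\ii\langle g,N_L\rangle}-1-\sum_{Q'}\big(e^{\ii\langle g1_{Q'},N_L\rangle}-1\big)\Big|\le6(Z-1)_+ .
\]
So the squares $Q'$ may be treated separately.

Let $\delta(Q')$ be the smaller of $2$ and the oscillation of $g$ on $Q'$. Replacing $g$ by one of its values on $Q'$ and using Theorem \ref{thm:zeros}(ii), we get
\[
\Big|\frac1L\E\big(e^{\ii\langle g1_{Q'},N_L\rangle}-1\big)-\sum_m\int_{Q'}(e^{\ii mg}-1)\,d\mu_m\Big|\le2\delta(Q')\mu(Q')+4\theta(Q').
\]
Here $k\sum_{Q'}\theta(Q')\le k\theta(Q)\to0$. In the variable $k(z-t)$, the function $g$ does not depend on $k$ and is continuous except at $0$. Since $k\mu(B(t,s/k))\le Cs$ for all $s$, the sum $k\sum_{Q'}\delta(Q')\mu(Q')$ tends to zero as $W\to\infty$, uniformly in large $k$. This proves (\ref{eq:near}).

The terms of (\ref{eq:near}) with $m>m_0$ contribute at most $2k\mu(B(t,r))/m_0\le CR/m_0$. Theorem \ref{thm:line}(i) applies to each remaining term. The sine integrals vanish by symmetry, so (\ref{eq:near}) converges to
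\[
\psi_R=\sum_m\varrho_m(t)\int_\R\Big(\cos\frac{m\xi\chi(|y|/R)}y-1\Big)dy .
\]
As $KL/k\to1$, we obtain $\E e^{\ii\xi D^{\rm near}}\to e^{\psi_R}$.

The $m$-th integrand is bounded in absolute value by $\min\{2,m^2\xi^2/y^2\}$, whose integral is $Cm|\xi|$. Moreover, $\int_\R(1-\cos(m\xi/y))\,dy=\pi m|\xi|$. By dominated convergence, for each of the three grids,
\[
\lim_{R\to\infty}\psi_R=-\pi|\xi|\sum_mm\varrho_m(t)=-\beta(t)|\xi| .
\]
Combining the three steps,
\[
\limsup_{k\to\infty}\big|\E e^{\ii\xi D_k(t)}-e^{\ii\alpha(t)\xi-\beta(t)|\xi|}\big|\le\frac{C|\xi|}{\sqrt R}+\max_{\rm grids}\big|\psi_R+\beta(t)|\xi|\big| .
\]
Letting $R\to\infty$ completes the proof.
\end{proof}

The next theorem relates the scale to Perron--Frobenius theory.

\begin{theorem}\label{thm:scale}
In the setting of Theorem \ref{thm:main}, the following hold.
\begin{itemize}
\item[{\rm(i)}] Consider the regular $t$ for which there is a constant $C_t$ with $|A'(t)|\le C_tA(t)$ entrywise and $A(t)\ge O$ for all $A\in\mathcal K$. These include the regular $t$ at which every $A(t)$ is positive. For almost every such $t$, we have $\beta(t)=0$ and $D_k(t)\to\alpha(t)$ in probability.
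\item[{\rm(ii)}] Let $t$ be regular. Suppose that the law of $(A_1(t),A_1'(t))$ dominates a positive multiple of Lebesgue measure near a pair $(S,T)$, where $S$ has a nonreal eigenvalue of maximal modulus. Then $D_k(t)$ does not converge in probability to a constant. Hence $\beta(t)>0$ for almost every such $t$.
\item[{\rm(iii)}] For almost every regular $t$ with $\beta(t)>0$, the sequence $\{D_k(t)\}$ is almost surely dense in $\R$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $\bx^0$ is positive, then $|M_k'(t)\bx^0|\le kC_tM_k(t)\bx^0$ entrywise, so $|D_k(t)|\le C_t$. The limit law is therefore degenerate. Since $\beta$ does not depend on $\bx^0$, the claim follows for any initial vector.

(ii) Take $t_0=t$ and omit $t$ from the notation. We first move $S$ slightly, by enlarging one block of its real Schur form. In a suitable basis, we then have $S=\operatorname{diag}(\lambda R_\phi,S_0)$, where $R_\phi$ is a plane rotation and $S_0$ has spectral radius less than $\lambda$.

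Choose small Frobenius balls $V$ about $S$, of radius $2\delta$, and $V'$ about $T$. By the hypothesis, we may mark the indices independently with a fixed positive probability so that $(A_i,A_i')$ is uniform on $V\times V'$ when $i$ is marked. Let $\bv_i$ and $\bw_i$ be the unit vectors along $M_i\bx^0$ and $M_{i,k}^T\bu_k$. Then
\begin{equation}\label{eq:sum}
X_{0,k}=\sum_{i=1}^k\frac{\bw_i^TA_i'\bv_{i-1}}{\bw_i^TA_i\bv_{i-1}} .
\end{equation}
Let $E_i$ be the event that $i$ is marked and $|\bw_i^TA_i\bv_{i-1}|\le1/k$. Given $\bu_k$ and the data at all other indices, $E_i$ has probability at most $C/k$.

We next bound $\PP(E_i)$ from below. Let $V_0$ be the ball of radius $\delta$ about $S$. For any unit $\bv,\bw$, we can choose $P,P'\in V_0$ so that $P\bv$ and $\bw^TP'$ have components of size at least $c$ in the rotating block. Put $S(\vartheta)=\operatorname{diag}(\lambda R_{\phi+\vartheta},S_0)$, which lies in $V_0$ for small $\vartheta$. Up to an error that tends to zero uniformly as $m\to\infty$, the function $\lambda^{-m}\bw^TP'S(\vartheta)^mP\bv$ is a sinusoid in $m\vartheta$ with amplitude at least $c$. So it has a zero for large $m$. Thus there is $m_1$ such that, for all unit $\bv,\bw$, some $P_1,\ldots,P_{m_1}\in V_0$ satisfy
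\[
\bw^TP_{m_1}\cdots P_1\bv=0 .
\]
For $i\ge m_1$, apply this to $\bv_{i-m_1}$ and $\bw_i$. With probability at least $c$, the $m_1-1$ matrices before $A_i$ are so close to $P_1,\ldots,P_{m_1-1}$ that $|\bw_i^TP_{m_1}\bv_{i-1}|\le\delta/2$. The hyperplane $\{P:\bw_i^TP\bv_{i-1}=0\}$ then passes within $3\delta/2$ of the center of $V$. Hence $\PP(E_i)\ge c/k$.

Now let $i<l$. Put $M=M_{i,l-1}/\|M_{i,l-1}\|$ and $\tau=\|\wedge^2M\|$. There are unit vectors $\mathbf a,\mathbf b$ with $\|M-\mathbf a\mathbf b^T\|=\tau$. Put $y=\bw_l^TA_l\mathbf a$ and $y'=\mathbf b^TA_i\bv_{i-1}$. On $E_i$ we have $|yy'|\le|y|/k+C\tau$, and so
\[
\min\{|y|,|y'|\}\le\eta:=2/k+C\sqrt\tau .
\]
Given $M$, the event that $l$ is marked and $|y|\le\eta$ has probability at most $C\eta$, and it does not involve index $i$. Likewise, the event that $i$ is marked and $|y'|\le\eta$ has probability at most $C\eta$, and it does not involve index $l$. By (\ref{eq:gap}),
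\[
\PP(E_i\cap E_l)\le\frac Ck\E\eta\le\frac Ck\Big(\frac1k+e^{-c(l-i)}\Big).
\]
Thus $\sum_i1_{E_i}$ has mean at least $c$ and second moment at most $C$ for large $k$. So some $E_i$ occurs with probability at least $c$.

On that event, let $i$ be the first such index, and condition on everything except $A_i'$. Then $A_i'$ is uniform on $V'$. By (\ref{eq:sum}), $X_{0,k}/k$ has conditional density at most $C$. So $X_{0,k}/k$ cannot converge in probability to a constant, and Lemma \ref{lem:reduce}(i) gives the same for $D_k$.

(iii) Fix $m$. Lemma \ref{lem:reduce}, with the quadruple $(0,m,m+j^2,k)$, shows that $D_k-X_{m,k}/k\to0$ in probability. We may therefore choose $k_0<k_1<\cdots$ so that $Z_i=X_{k_{i-1},k_i}/k_i$ satisfies
\[
\PP\big(|D_{k_i}-Z_i|>2^{-i}\big)\le2^{-i}.
\]
The $Z_i$ are independent and converge in distribution to a law of full support. By the two Borel--Cantelli lemmas, almost surely $D_{k_i}-Z_i\to0$ and $Z_i$ visits every open interval with rational endpoints infinitely often.
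\end{proof}

We end with two examples. Let $R_\vartheta$ be the plane rotation by $\vartheta$, let $J=R_{\pi/2}$, and let $H=\operatorname{diag}(a,1/a)$ with $a>1$. In both examples, every real parameter is regular by the criterion quoted in Section \ref{sec:pre}.

\begin{example}[An explicit limit]
Let $A_k(z)=(I_2+zJ)R_{\vartheta_k}H$ with $\vartheta_k$ uniform. Since $I_2+tJ=\sqrt{1+t^2}\,R_{\arctan t}$, we have $\gamma(t)=\gamma(0)+\frac12\log(1+t^2)$, and $D_k(t)$ has the law of $(t+D_k(0))/(1+t^2)$.

As $t$ crosses $\R$, the vector $M_k(t)\bx^0$ turns through the angle $k\pi$. So $p_{0,k}$ almost surely has $k$ real zeros and no others. By rotation invariance, their arctangents have uniform intensity. Hence $\alpha(t)=t/(1+t^2)$ and $\beta(t)=1/(1+t^2)$. Applying Theorem \ref{thm:main} at any nonexceptional $t$ shows that $D_k(0)$ converges in distribution to $\mathrm{Cauchy}(0,1)$, although $\gamma$ is real analytic on $\R$ and $\gamma'(0)=0$.
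\end{example}

\begin{example}[An exceptional parameter]\label{ex:exc}
Let $a>9$ and $A_k(z)=(I_2+z\epsilon_kJ)S_k$. Here $\epsilon_k$ is a fair sign, independent of $S_k$. The matrix $S_k$ is $H$, $H^{-1}$ or a uniform rotation, each with probability $1/3$. At $t=0$, formula (\ref{eq:sum}) reads $X_{0,k}=\sum_i\epsilon_iq_i$, where $q_i=\bw_i^TJ\bv_i/\bw_i^T\bv_i$ does not depend on the signs.

Let $m=\lfloor\frac14\log_3k\rfloor$. With probability tending to one, the product contains the word $H^{-m}H^m$ between two rotations. At the middle of its first occurrence,
\[
|q_i|=\frac{|\bw^TH^{-m}JH^m\bv|}{|\bw^T\bv|}\ge a^{2m}|v_1w_2|-1,
\]
where $\bv$ and $\bw$ are uniform unit vectors. Since $a^{2m}/k\to\infty$, we have $\max_i|q_i|/k\to\infty$ in probability. Given the $q_i$, the inequality $|X_{0,k}|\ge\max_i|q_i|$ has probability at least $1/2$. By Lemma \ref{lem:reduce}(i), $D_k(0)$ is not tight. So Theorem \ref{thm:main} does not extend to every regular parameter.
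\end{example}

\section{Conclusion}\label{sec:con}

For one primitive dual number matrix, the dual part of the Collatz method converges together with the standard part \cite{CZ}. We have studied independent, identically distributed products with bounded polynomial dependence on a parameter. At almost every regular parameter, the dual part of the growth rate has a possibly degenerate Cauchy limit, determined by the first-order behavior of the Lyapunov exponent in the complex plane (Theorem \ref{thm:main}). At almost every such parameter, positive standard parts make the limit degenerate, while a density component bounded below near a matrix with a nonreal dominant eigenvalue makes it nondegenerate (Theorem \ref{thm:scale}). The exceptional set can be nonempty (Example \ref{ex:exc}), and we have not characterized it. Dependent sequences and multiple top exponents are not covered.

\end{document}
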